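\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{\bf The exact limits of cure rate extrapolation under insufficient follow-up and stochastically compact extremes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a study ends before all susceptible subjects have failed, the Kaplan--Meier plateau overstates the cure rate. Extreme value methods remove this bias to first order if the susceptible lifetime lies in a suitable maximum domain of attraction. We determine how far that assumption can be weakened. We consider continuous, ultimately strictly increasing lifetime distributions with stochastically compact maxima. Censoring is independent, with an atom at the end of the study, and the sample size and then the follow-up tend to infinity. From the partial limit laws of the maxima we define a number $\Delta\in[0,\infty]$. Among all lifetimes with given partial limit laws, the minimax error for the logarithm of the probability of failing after the study is exactly $\Delta/2$. A single estimator, which uses no knowledge of the tail, has error at most $\Delta$ throughout, and this factor of two cannot be reduced. Hence the bias can be removed if and only if no two partial limit laws are non-trivially proportional on a left half-line. The criterion holds far outside the domains of attraction: a Pareto or exponential tail may be modulated by any factor that is bounded away from zero and infinity and whose spectrum misses an interval.
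\end{abstract}

\noindent {\large Key Words:} Cure rate; extreme value theory; minimax lower bound; right censoring; stochastic compactness.

\section{Introduction}

In many time-to-event studies a fraction of the subjects is cured and never fails. The final height of the Kaplan--Meier curve estimates this fraction consistently only if follow-up covers the support of the susceptible lifetimes (Maller and Zhou, 1992). Otherwise the susceptible subjects who would have failed after the study are counted as cured. We call their proportion in the population the \emph{missing mass}. It is the bias of the plateau, and it can only be recovered by extrapolation.

Escobar-Bach and Van Keilegom (2019) showed that three values of the survival curve give the missing mass with a relative error that vanishes as follow-up grows, provided the lifetime is in the Fr\'echet domain of attraction. They note that no test of this assumption is available for censored data. It does exclude simple models: a hazard with a seasonal cycle, for example, gives a lifetime that lies in no domain of attraction. This raises two questions. For which tails can the bias be removed at all? And when it cannot, how much of it must remain?

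We answer both for lifetimes with an infinite end point whose normalized maxima need not converge, but are stochastically compact. The single extreme value limit is then replaced by a set of partial limit laws. Two members of this set may describe the same past and different missing masses, and we let $\Delta$ be the supremum of the log-ratios of such masses. We prove that the minimax error for the logarithm of the missing mass, among tails with the same partial limit laws, is $\Delta/2$. We construct an estimator whose error is at most $\Delta$ without knowledge of these laws, and we show that no estimator can replace $\Delta$ by a smaller multiple of it. For instance, suppose that the local extreme value index wanders in $[\gamma_1,\gamma_2]\subset(0,\infty)$. Every estimator that is valid for Pareto tails can then be wrong by the factor $\rho=\gamma_2/\gamma_1$, and ours asymptotically never exceeds this factor. The three-point estimator, with any fixed spacing, can be wrong by $1+2.45(\rho-1)$.

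The extreme value approach has been extended to the Gumbel domain by Escobar-Bach, Maller, Van Keilegom and Zhao (2022), to covariates by Escobar-Bach and Van Keilegom (2023), and to probability plots and threshold excesses by Beirlant, Bladt and Van Keilegom (2025). These papers all assume a domain of attraction. Stochastic compactness of maxima was studied by de Haan and Ridder (1979) and de Haan and Resnick (1984). The closest ideas come from numerical analysis, since the three-point formula is Aitken's acceleration process on a geometric grid. Delahaye and Germain-Bonne (1980) defeat acceleration methods by modifying a sequence again and again, and our lower bounds use that device. The additional task here is to preserve a prescribed set of partial limit laws and to obtain the exact constant. Delahaye (1988) also accelerates sequences whose error ratios are asymptotically periodic, a discrete precursor of our periodic example. Our estimator adapts the method of analogues of Lorenz (1969), and measuring difficulty by indistinguishable pairs follows Donoho and Liu (1991). To our knowledge, neither the criterion nor the exact bounds have been obtained before. The results are asymptotic, and we make no claim about rates or small samples.

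Section \ref{s2} introduces the model, the number $\Delta$ and the estimator. Section \ref{s3} states the upper and lower bounds, and Section \ref{s4} applies them to specific tails. The proofs are given in Section \ref{s5}.

\section{The estimation method}\label{s2}

Let $T\in(0,\infty]$ be the survival time, let $p=\PP(T<\infty)\in(0,1)$, and write $F(t)=\PP(T\le t)=pF_0(t)$. The cure rate is $1-p$, and the missing mass at time $t$ is
\[
S(t)=p-F(t).
\]
For each study length $\tau$ we fix a censoring law on $[0,\tau]$ with $q_\tau=\PP(C=\tau)>0$. The variables $C$ and $T$ are independent, and we observe $n$ independent copies of $(\min(T,C),1_{\{T\le C\}})$. The law of the data depends on $F$ only through its restriction to $[0,\tau]$. We write $\wh F_n$ for the Kaplan--Meier estimator and $\wh p_n=\wh F_n(\tau)$.

\subsection{Estimation in the Fr\'echet domain}

For $y\in(0,1)$, the estimator of Escobar-Bach and Van Keilegom (2019) is $\wh p_n+\wh m_y$. As $n\to\infty$, the correction $\wh m_y$ converges in probability to
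\begin{equation}\label{aitken}
m_y(\tau)=\frac{\{S(y\tau)-S(\tau)\}^2}{S(y^2\tau)-2S(y\tau)+S(\tau)},
\end{equation}
provided the denominator is not zero. In the Fr\'echet domain, $m_y(\tau)/S(\tau)\to1$ as $\tau\to\infty$. This relative accuracy is what the correction adds, because the uncorrected $F(\tau)$ already tends to $p$.

Keeping the same order of limits, we measure the error of any estimator $\check m=\check m_{n,\tau}$ of $S(\tau)$ by
\[
R(\check m,F)=\inf\Big\{r\ge0:\ \lim_{\tau\to\infty}\limsup_{n\to\infty}\PP\Big(\Big|\log\frac{\check m}{S(\tau)}\Big|>r\Big)=0\Big\}.
\]
Here $\inf\emptyset=\infty$, and the absolute logarithm is infinite if $\check m\le0$. We say that $\check m$ \emph{removes the bias} at $F$ if $R(\check m,F)=0$. In the lower bounds, $\check m$ may be randomized and may even use the restriction of $F$ to $[0,\tau]$. They therefore apply to every estimator $\check p$ of $p$, through $\check m=\check p-F(\tau)$.

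\subsection{Extreme value theory without a domain of attraction}

Let $U(s)=\inf\{t\ge0:S(t)\le s\}$ for $s>0$. We denote by $\cC$ the class of continuous $F$ that are strictly increasing on some half-line $[t_0,\infty)$ and satisfy, for some $\lambda>1$, some $B<\infty$ and all small $s$,
\begin{equation}\label{C}
U(s/\lambda)-U(\lambda^2s)\le B\,\{U(s)-U(\lambda s)\}.
\end{equation}
Condition (\ref{C}) says that neighbouring quantile spacings are comparable. It is a form of the asymptotic balance condition, which characterizes stochastic compactness of maxima (de Haan and Resnick, 1984); our proofs use only (\ref{C}). It holds in every domain of attraction with infinite end point. A known finite end point $\tau_0$ can first be sent to infinity by $t\mapsto1/(\tau_0-t)$. Unknown finite end points are not covered.

Convergence of monotone functions will mean convergence at the continuity points of the limit, and functions that agree almost everywhere (a.e.) are identified. Let $\cK(F)$ be the set of all finite, non-constant limits
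\[
\psi(x)=\lim_{k\to\infty}\frac{U(s_kx)-b_k}{a_k},\quad x>0,\qquad\text{where } s_k\to0,\ a_k>0,\ b_k\in\mathbb{R}.
\]
This set is invariant under increasing affine maps of the values and under dilations of $x$. If $E$ is standard exponential, the maximum of $k$ draws from $F_0$ has the law of $U(p(1-e^{-E/k}))$. Hence the laws of $\psi(E)$, $\psi\in\cK(F)$, are exactly the \emph{partial limit laws}, that is, the non-degenerate subsequential limits of affinely normalized maxima.

In the limit $\psi$, the range $x>1$ is the observed past and the range $x<1$ is the missing mass. We define
\begin{equation}\label{Delta}
\Delta(F)=\sup\big\{|\log c|:\ \psi(1+cw)=\wt\psi(1+w)\text{ for a.e. }w>0,\text{ for some }\psi,\wt\psi\in\cK(F)\big\}.
\end{equation}
For such a pair the pasts coincide, while the missing mass under $\wt\psi$ is $c$ times that under $\psi$. Exchanging the two functions replaces $c$ by $1/c$.

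\subsection{Estimation by analogues}

For a function $\phi$ on $(0,\infty)$, let $\|\phi\|=\int_0^\infty|\phi(w)|e^{-w}dw$ and $\bar\phi=\int_0^\infty\phi(w)e^{-w}dw$. If $\phi$ is not constant, let $[\phi]=(\phi-\bar\phi)/\|\phi-\bar\phi\|$. With $\wh Q(v)=\inf\{t\ge0:\wh F_n(t)\ge v\}$, we define the \emph{profiles}
\[
\wh\Pi(h,m)=\big[w\mapsto\wh Q(\wh p_n-h-mw)\big],\qquad 0\le h<\wh p_n,\quad m>0.
\]
This is the shape of the past as seen from a mass $h$ below the plateau, with mass measured in units of $m$.

Put $\sigma=\wh F_n(\tau)-\wh F_n(\sqrt\tau)$. At a mass $r\ge\sigma$ below the plateau, nearly all of the mass that was then missing has since been observed, so $r$ is the right unit. The profiles $\wh\Pi(r,r)$ thus form a library of correctly scaled examples, and
\[
\wh D(P)=\inf_{\sigma\le r<\wh p_n}\big\{\|P-\wh\Pi(r,r)\|+r\big\}
\]
is small when the profile $P$ has a late analogue in this library. A trial value $m$ of the missing mass is scored by
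\[
J(m)=\sup_{0\le h\le\sigma}\wh D\big(\wh\Pi(h,m+h)\big).
\]
The supremum is there to reject a very small $m$ that fits some microscopic feature at the end of the curve.

Our estimator $\wh m$ is any measurable choice in $(0,\sigma]$ such that $J(\wh m)\le\inf_{0<m\le\sigma}J(m)+1/\tau$. If $0<\sigma<\wh p_n$ fails, we set $\wh m=0$. The profiles are continuous in their arguments, so the extrema can be taken over countable sets and such a choice exists. The cure rate is estimated by $1-\wh p$, where $\wh p=\wh p_n+\wh m$.

\section{Large sample properties}\label{s3}

The upper bound holds when $n$ and $\tau$ grow jointly.

\begin{theorem}\label{upper}
Let $F\in\cC$, and let $\tau\to\infty$ and $nq_\tau S(\tau)\to\infty$. Then, for every $\varepsilon>0$,
\[
\PP\Big(\Big|\log\frac{\wh m}{S(\tau)}\Big|>\Delta(F)+\varepsilon\Big)\longrightarrow0 .
\]
In particular $R(\wh m,F)\le\Delta(F)$. If $\Delta(F)=0$, then $\wh p-p=o_\PP(S(\tau))+O_\PP((nq_\tau)^{-1/2})$.
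\end{theorem}

The lower bound holds around every member of $\cC$, even for an estimator that is given the partial limit laws.

\begin{theorem}\label{lower}
For $F\in\cC$, let $\cC_F=\{F^*\in\cC:\cK(F^*)=\cK(F)\}$. Then
\[
\inf_{\check m}\ \sup_{F^*\in\cC_F}R(\check m,F^*)=\frac{\Delta(F)}2 .
\]
\end{theorem}

Note that the unfavourable distributions are fixed and do not change with $n$ or $\tau$. Together, the two theorems identify the tails for which extrapolation succeeds.

\begin{corollary}\label{cor}
For $F\in\cC$, the following statements are equivalent.
\begin{itemize}
\item[(i)] Some estimator removes the bias throughout $\cC_F$.
\item[(ii)] The estimator $\wh m$ removes the bias throughout $\cC_F$.
\item[(iii)] $\Delta(F)=0$.
\item[(iv)] There are no partial limit laws $G,\wt G$ and no positive $\theta\ne1$ such that $\wt G=\theta G$ on a half-line $(-\infty,u_0)$ where $G$ is not identically zero.
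\end{itemize}
\end{corollary}

It remains to explain the factor of two between the theorems. For $0<\gamma_1<\gamma_2<\infty$, let $\cE(\gamma_1,\gamma_2)$ consist of the $F$ with an ultimately positive density $f$ such that all limit points of the local index $S(t)/\{tf(t)\}$, as $t\to\infty$, lie in $[\gamma_1,\gamma_2]$. When the local index converges, this is von Mises' condition for the Fr\'echet domain.

\begin{theorem}\label{price}
Let $\cE=\cE(\gamma_1,\gamma_2)$ and $\rho=\gamma_2/\gamma_1$.
\begin{itemize}
\item[(a)] Every $F\in\cE$ belongs to $\cC$ and satisfies $R(\wh m,F)\le\Delta(F)\le\log\rho$.
\item[(b)] Suppose that $\check m$ removes the bias whenever $S(t)$ is ultimately a multiple of $t^{-1/\gamma_2}$. Then $R(\check m,F)\ge\log\rho$ for some $F\in\cE$.
\item[(c)] For every fixed $y\in(0,1)$, there is an $F\in\cE$ with $R(\wh m,F)=0$ and
\[
R(\wh m_y,F)\ge\log\{1+2.45(\rho-1)\}.
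\]
\end{itemize}
Consequently, no estimator satisfies $R(\check m,F)\le\kappa\Delta(F)$ on all of $\cC$ with a constant $\kappa\in(0,1)$.
\end{theorem}

Thus, among the estimators that remove the bias in the Fr\'echet domain, $\wh m$ is exactly minimax on all the classes $\cE(\gamma_1,\gamma_2)$ simultaneously.

\section{Examples}\label{s4}

\subsection{Tails for which the bias can be removed}

In a domain of attraction with index $\gamma\ge0$, the set $\cK(F)$ consists of the increasing affine images of $(x^{-\gamma}-1)/\gamma$, read as $-\log x$ if $\gamma=0$. Comparing the ratios of the second to the first derivative at $w=0$ in (\ref{Delta}) gives $(1+\gamma)c=1+\gamma$. Hence $\Delta(F)=0$, as expected. The next result allows persistent oscillation, in logarithmic time for heavy tails and in ordinary time for light tails.

\begin{theorem}\label{gap}
Let $F$ be continuous and ultimately strictly increasing, and let $\Sigma(x)$ denote either $S(e^x)$ or $S(x)$. Assume that $\Sigma(x)=L(x)h(x)$ for large $x$, where $L(x+u)/L(x)\to e^{-\alpha u}$ for some $\alpha>0$ and all $u$, and where $h$ is measurable on $\mathbb{R}$ and bounded away from $0$ and $\infty$. Then $F\in\cC$. Moreover, $\Delta(F)=0$ under either of the following conditions:
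\begin{itemize}
\item[(i)] for some non-zero $g_0\in L^1(\mathbb{R})$, the convolution $(g_0*h)(x)$ converges as $x\to\infty$;
\item[(ii)] $h$ is almost periodic in the sense of Bohr.
\end{itemize}
\end{theorem}

Condition (i) holds if $h$ is periodic, with $g_0$ the indicator of one period. This covers seasonal hazards and log-periodic Pareto tails. More generally, (i) holds if the spectrum of $h$, that is, the support of its Fourier transform, misses an interval. One then takes a Schwartz function $g_0$ whose transform is supported in that interval. Regular variation corresponds to constant $h$, with spectrum $\{0\}$. The theorem permits every frequency outside one arbitrarily short band, and the estimator does not need to know where the band is.

\subsection{A tail for which it cannot}

The band cannot be dispensed with, however small the oscillation. Let $\zeta:\mathbb{R}\to\{0,1\}$ alternate between its two values on intervals whose lengths tend to infinity. For $\varepsilon>0$, let $f(t)$ be proportional to $t^{-\alpha-1}\{1+\varepsilon\zeta(\log t)\}$ for $t\ge1$. Then $t^\alpha S(t)$ varies by a factor of at most $1+\varepsilon$. The midpoints of the intervals give the limit $\psi(x)=x^{-1/\alpha}$. The upward switches give a limit with $\wt\psi(1+w)=\{1+(1+\varepsilon)w\}^{-1/\alpha}$ for $w>0$. Hence $\Delta(F)\ge\log(1+\varepsilon)$.

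This population can be split into two subtypes that each have $\Delta=0$. Take a real Schwartz function $g_1$ whose Fourier transform has compact support and equals one on $[-1,1]$. Write $1+\varepsilon\zeta=\eta_1+\eta_2$, with $\eta_1=\frac12+\varepsilon g_1*\zeta$ and $\eta_2=\frac12+\varepsilon(\zeta-g_1*\zeta)$. For small $\varepsilon$, both terms are bounded away from zero. The corresponding modulations $h_i(x)=\int_0^\infty e^{-\alpha v}\eta_i(x+v)dv$ each have a gap in their spectrum, so Theorem \ref{gap} applies to both. Pooling two subtypes can therefore destroy the property in Corollary \ref{cor}.

\section{Proofs}\label{s5}

For $F\in\cC$, put $d(s)=U(s)-U(\lambda s)$ and $N_s(x)=\{U(xs)-U(s)\}/d(s)$. We also write
\[
\Pi(\psi,c)=[w\mapsto\psi(1+cw)],\qquad \cP=\{\Pi(\psi,1):\psi\in\cK(F)\}.
\]
By affine invariance, $\Delta(F)$ is the supremum of $|\log c|$ over all $\psi\in\cK(F)$ and $c>0$ with $\Pi(\psi,c)\in\cP$. We use convergence of types repeatedly: two non-constant limits of one sequence of monotone functions, under two affine normalizations, differ by an increasing affine map.

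\begin{lemma}\label{compact}
Let $F\in\cC$.
\begin{itemize}
\item[(a)] There are constants $\beta$ and $B'$ such that $|N_s(x)|\le B'\max(x,1/x)^\beta$ for all $x>0$ and all small $s$. Moreover, $S(t)/S(\sqrt t)\to0$.
\item[(b)] Every sequence $s_k\to0$ has a subsequence along which $N_{s_k}$ converges to an element of $\cK(F)$. Every $\psi\in\cK(F)$ is an increasing affine image of such a limit, and satisfies $\psi(x)>\psi(\lambda x)$ a.e.
\item[(c)] Suppose that $s_k\to0$, $N_{s_k}\to\psi$, $c_k\to c\in(0,\infty)$ and $\varepsilon_k\to0$. If
\[
U(s/(1-\varepsilon_k))\le U_k(s)\le U(s/(1+\varepsilon_k))\quad\text{for } s\ge s_k,
\]
then $[w\mapsto U_k(s_k(1+c_kw))]\to\Pi(\psi,c)$ in the norm $\|\cdot\|$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof.}
We may take $B\ge2$. Let $s_0$ be small. By (\ref{C}), $d(s')\le Bd(s)$ whenever $s,s'\le s_0$ and $s'/s\in[1/\lambda,\lambda]$. With $\beta=\log B/\log\lambda$, iteration gives
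\begin{equation}\label{potter}
d(s')\le B\max(s/s',s'/s)^\beta d(s),\qquad s,s'\le s_0.
\end{equation}
Summing consecutive spacings proves the bound in (a) when $xs\le s_0$. When $xs>s_0$, we add the term $U(s_0)$. It is a constant multiple of $d(s_0)$, and hence is $O(x^\beta d(s))$ by (\ref{potter}). Next, (\ref{C}) gives $U(s/\lambda)\le(1+B)U(s)$. Thus $S((1+B)t)\le S(t)/\lambda$ for large $t$, which completes (a).

Part (b) follows from Helly's theorem and convergence of types, because (\ref{potter}) bounds $N_s(x)-N_s(\lambda x)=d(xs)/d(s)$ from below.

In (c), the function $\{U_k(s_k(1+c_kw))-U(s_k)\}/d(s_k)$ lies between the two values $N_{s_k}((1+c_kw)/(1\pm\varepsilon_k))$. It therefore converges a.e.\ to $\psi(1+cw)$, and by (a) it also converges in norm. The limit is not constant by (b), so the standardized functions converge as well. \hfill$\Box$

\medskip
It follows that $\cP$ is the set of limit points of $\Pi(N_s,1)$ as $s\to0$. In particular, $\cP$ is closed.

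\begin{lemma}\label{KM}
Under the assumptions of Theorem \ref{upper}, $\wh p_n-F(\tau)=O_\PP((nq_\tau)^{-1/2})$ and
\[
\sup_{0\le t\le\tau}\frac{|\wh F_n(\tau)-\wh F_n(t)-F(\tau)+F(t)|}{S(t)}=O_\PP\big(\{nq_\tau S(\tau)\}^{-1/2}\big).
\]
\end{lemma}

\noindent{\bf Proof.}
Let $Z(u)$ be the number of subjects at risk at time $u$. Up to the largest observation, $\wh F_n-F=(1-F)W$, where $W$ is a square integrable martingale with $W(0)=0$ and
\[
d\langle W\rangle(u)=\frac{\{1-\wh F_n(u-)\}^2}{\{1-F(u)\}^3}\,\frac{1_{\{Z(u)>0\}}}{Z(u)}\,dF(u);
\]
see Fleming and Harrington (1991, Section 3.2). For $u\le\tau$, the variable $Z(u)$ is binomial with success probability at least $(1-p)q_\tau$. Hence the largest observation equals $\tau$ with probability tending to one, and $\EE[1_{\{Z(u)>0\}}/Z(u)]\le2/\{n(1-p)q_\tau\}$. By Doob's inequality, there is a constant $B_p$, depending only on $p$, such that
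\[
\EE\sup_{t\le u\le\tau}\{W(\tau)-W(u)\}^2\le B_pS(t)/(nq_\tau).
\]
Taking $t=0$ proves the first claim.

Now split $[0,\tau]$ into the intervals on which $2^jS(\tau)\le S(t)\le2^{j+1}S(\tau)$, $j\ge0$. Summing over them gives
\[
\EE\sup_{t\le\tau}\frac{\{W(\tau)-W(t)\}^2}{S(t)^2}\le\sum_{j\ge0}\frac{2^{1-j}B_p}{nq_\tau S(\tau)}.
\]
The numerator in the lemma is the absolute value of $(1-F(t))\{W(\tau)-W(t)\}-\{F(\tau)-F(t)\}W(\tau)$. It is at most $|W(\tau)-W(t)|+S(t)|W(\tau)|$, and the second claim follows. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{upper}.}
We may assume that $\Delta=\Delta(F)$ is finite. Consider any sequence $(n_k,\tau_k)$ as in the theorem. By Lemma \ref{KM}, there are $\varepsilon_k\to0$ such that the supremum in that lemma is at most $\varepsilon_k$ with probability tending to one. It suffices to prove that $\limsup|\log(\wh m/m_0)|\le\Delta$, where $m_0=S(\tau)$, along every sequence of samples from these events. The rest of the argument is deterministic, and we drop the index $k$.

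The function $\wh S(t)=m_0+\wh p_n-\wh F_n(t)$ lies between $(1-\varepsilon)S(t)$ and $(1+\varepsilon)S(t)$ on $[0,\tau]$, and $\wh S(\tau)=m_0$. Its inverse $\wh U(s)=\wh Q(\wh p_n+m_0-s)$ therefore satisfies
\[
U(s/(1-\varepsilon))\le\wh U(s)\le U(s/(1+\varepsilon)),\qquad s\ge m_0 .
\]
Moreover,
\begin{equation}\label{prof}
\wh\Pi(h,m)=[w\mapsto\wh U(s(1+cw))]\qquad\text{with } s=m_0+h,\quad c=m/s,
\end{equation}
so Lemma \ref{compact}(c) applies to the profiles. We also have $\wh p_n\to p$ and $\sigma=\wh S(\sqrt\tau)-m_0$. By Lemma \ref{compact}(a), $\sigma\to0$ and $m_0/\sigma\to0$.

We first show that, along any subsequence,
\begin{equation}\label{library}
\text{if }P_k\to P,\text{ then }\ \wh D(P_k)\to0\iff P\in\cP .
\end{equation}
Let $P\in\cP$ and $\eta>0$. Fix a small $r<\eta$ with $\|\Pi(N_r,1)-P\|<\eta$. Eventually $\sigma\le r<\wh p_n$, and $\wh\Pi(r,r)\to\Pi(N_r,1)$ by bounded convergence. Hence $\limsup\wh D(P_k)\le2\eta$. Conversely, if $\wh D(P_k)\to0$, there are $r_k\ge\sigma$ with $r_k\to0$ and $\wh\Pi(r_k,r_k)\to P$. In (\ref{prof}) these profiles have $s\to0$ and $c=r_k/(m_0+r_k)\to1$. Lemma \ref{compact} then gives $P\in\cP$.

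For any choice of $h\in[0,\sigma]$, the profiles $\wh\Pi(h,m_0+h)$ have $s\to0$ and $c=1$. Every subsequence of them thus has a further subsequence that converges to an element of $\cP$. By (\ref{library}), $J(m_0)\to0$. Since eventually $m_0\le\sigma$, we obtain $J(\wh m)\to0$.

Suppose now that $|\log(\wh m/m_0)|\ge\Delta+\eta$ along a subsequence, for some $\eta>0$, and let $M=\max(3,e^{\Delta+\eta})$. The function $c(h)=(\wh m+h)/(m_0+h)$ is continuous, with $c(0)=\wh m/m_0$ and $c(\sigma)\in[1/2,2]$. If $c(0)\in[1/M,M]$, take $h=0$. Otherwise take $h\in[0,\sigma]$ with $c(h)=M^{\pm1}$. In both cases $\Delta+\eta\le|\log c(h)|\le\log M$. Along a further subsequence, $\wh\Pi(h,\wh m+h)\to\Pi(\psi,c)$ with $\psi\in\cK(F)$ and $|\log c|\ge\Delta+\eta$. As $J(\wh m)\to0$, (\ref{library}) gives $\Pi(\psi,c)\in\cP$. This contradicts the definition of $\Delta$.

The bound on $R$ follows because $nq_\tau S(\tau)\to\infty$ holds as soon as $n$ is large enough for each $\tau$. The last claim follows from $\wh p-p=\{\wh p_n-F(\tau)\}+\{\wh m-S(\tau)\}$ and Lemma \ref{KM}. \hfill$\Box$

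\bigskip
\noindent{\bf Proof of Theorem \ref{lower}.}
Write $\cK=\cK(F)$ and $\Delta=\Delta(F)$. For the lower bound, fix an estimator $\check m$, a number $c>1$ and $\psi^0,\psi^1\in\cK$ with
\begin{equation}\label{pair}
\psi^0(1+cw)=\psi^1(1+w)\quad\text{for a.e. }w>0 .
\end{equation}
It suffices to construct $F^*\in\cC_F$ with $R(\check m,F^*)\ge\frac12\log c$.

Subtracting a constant, we may assume that $\psi^0(1+)=\psi^1(1+)=0$. Take sequences that define $\psi^i$, and replace $s_k$ by $x_ks_k$, where $x_k\downarrow1$ sufficiently slowly. We may then centre at $U(s_k)$. This gives, for $i=0,1$, pairs $(s^i_k,a^i_k)$ with $s^i_k\to0$ and
\begin{equation}\label{approx}
\{U(s^i_kx)-U(s^i_k)\}/a^i_k\to\psi^i(x).
\end{equation}
We take all $s_k^i$ in the range where $U$ is continuous and strictly decreasing.

\medskip
\emph{Step 1: construction.} We join rescaled pieces of $F$. Piece $j$ has a type $i_j\in\{0,1\}$, an entry pair $(r_j,a_j)$ of the form $(s_k^{i_j},a_k^{i_j})$, and an exit pair $(r_j',a_j')$ of the form $(s_l^0,a_l^0)$, with $k,l\ge j$. It also has a mass factor $\mu_j$ and a time factor $\kappa_j$. We start with $i_1=0$, $t_1=0$, $F^*(0)=0$, $\kappa_1=1$ and $\mu_1r_1=1/4$, and set
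\[
F^*\big(t_j+\kappa_j\{U(s)-U(r_j)\}\big)=F^*(t_j)+\mu_j(r_j-s),\qquad r_j'\le s\le r_j .
\]
The piece ends at the time $t_{j+1}$ that corresponds to $s=r_j'$.

We choose $r_j'$ so small that $r_j'\le r_j/(2cj)$, that $t_{j+1}\ge t_j+1$, and that the following holds:
\begin{equation}\label{net}
\text{each limit point of }N_s,\ s\to0,\text{ is within }1/j\text{ of some }N_s\text{ with }jr_j'\le s\le r_j/j .
\end{equation}
The distance here is a metric for local $L^1$ convergence on $(0,\infty)$. The limit points form a compact set by Lemma \ref{compact}, so finitely many levels $s$ suffice and this choice is possible.

The restriction of $F^*$ to $[0,t_{j+1}]$ is now fixed. So is the law of $\check m$ for $\tau=t_{j+1}$, for every $n$. We put $i_{j+1}=0$ if
\[
\limsup_{n\to\infty}\PP\big(\check m\ge\sqrt c\,\mu_jr_j'\big)\ge1/2,
\]
and $i_{j+1}=1$ otherwise. We then choose the next entry pair and define the factors by
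\begin{equation}\label{factors}
\mu_{j+1}r_{j+1}=c^{\,i_{j+1}}\mu_jr_j',\qquad \kappa_{j+1}a_{j+1}=\kappa_ja_j' .
\end{equation}

\medskip
\emph{Step 2: the error.} The function $F^*$ is continuous and strictly increasing on $[0,\infty)$. Since $\mu_{j+1}r_{j+1}\le\mu_jr_j/(2j)$, its total mass is at most $1/2$. Its missing mass at $t_j$ is
\[
z_j=\sum_{l\ge j}\mu_l(r_l-r_l')\sim\mu_jr_j .
\]
Hence $z_{j+1}\sim c^{\,i_{j+1}}\mu_jr_j'$. By the choice of $i_{j+1}$, the event $|\log(\check m/z_{j+1})|\ge\frac12\log c-o(1)$ has upper limiting probability at least $1/2$ at $\tau=t_{j+1}$. Thus $R(\check m,F^*)\ge\frac12\log c$.

\medskip
\emph{Step 3: the partial limits are unchanged.} Define $e_j$ by $z_{j+1}=\mu_j(r_j'+e_j)$, so that $e_j=(c^{\,i_{j+1}}-1+o(1))r_j'$. The quantile function $U^*$ of $F^*$ satisfies
\begin{equation}\label{Ustar}
U^*(\mu_j(s+e_j))=t_j+\kappa_j\{U(s)-U(r_j)\},\qquad r_j'\le s\le r_j .
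\end{equation}
We first consider the junctions, along a subsequence on which $i_{j+1}=i$ is constant. Put
\[
V_j(x)=\{U^*(z_{j+1}x)-t_{j+1}\}/(\kappa_ja_j').
\]
For $x=1+w>1$ and large $j$, formula (\ref{Ustar}) applies with $s=r_j'+(r_j'+e_j)w=r_j'(1+c^iw+o(1))$. By (\ref{approx}) and (\ref{pair}), $V_j(x)\to\psi^0(1+c^iw)=\psi^i(x)$ a.e. For $x<1$, formula (\ref{Ustar}) applies to piece $j+1$ with $s=r_{j+1}(x+o(1))$. Then (\ref{approx}) and (\ref{factors}) again give $V_j(x)\to\psi^i(x)$ a.e.

Now take any sequence of levels $z\to0$. After passing to a subsequence, one of two cases occurs.
\begin{itemize}
\item The ratio of $z$ to a junction level $z_{j+1}$ tends to some $\xi\in(0,\infty)$. Along a further subsequence, a normalization of $U^*(z\,\cdot)$ then converges to $\psi^i(\xi\,\cdot)\in\cK$.
\item We have $z=\mu_j(s+e_j)$ with $s/r_j'\to\infty$ and $r_j/s\to\infty$. By (\ref{Ustar}), $U^*(zx)$ is then an increasing affine image of $U(s(x+o(1)))$, with coefficients that do not depend on $x$. Lemma \ref{compact}(b) gives a subsequential limit in $\cK$.
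\end{itemize}
Convergence of types yields $\cK(F^*)\subset\cK$. Conversely, by (\ref{net}), every limit point of $N_s$ is obtained in the second case. Hence $\cK(F^*)=\cK$.

Finally, $F^*$ satisfies (\ref{C}) with $\lambda^2$ in place of $\lambda$. If not, the ratio $\{U^*(z/\lambda^2)-U^*(\lambda^4z)\}/\{U^*(z)-U^*(\lambda^2z)\}$ would diverge along some sequence $z\to0$. We may assume that a normalization of $U^*(z\,\cdot)$ converges to some $\psi\in\cK$. The normalized numerator is then bounded. The normalized denominator has lower limit at least $\psi(1+)-\psi(\lambda^2-)$, which is positive by Lemma \ref{compact}(b). This is a contradiction. Hence $F^*\in\cC_F$, and the lower bound is proved.

\medskip
\emph{Step 4: attainment.} Let $\Delta<\infty$, $\varepsilon>0$ and $M=e^{2\Delta+2}$. We claim that there is an $\eta>0$ such that, for $\psi\in\cK$ and $c_1,c_2\in[1/M,M]$,
\begin{equation}\label{modulus}
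\max_{i=1,2}\operatorname{dist}(\Pi(\psi,c_i),\cP)\le\eta\quad\Longrightarrow\quad|\log(c_1/c_2)|\le\Delta+\varepsilon .
\end{equation}
Otherwise, take counterexamples with $\eta\to0$, approximate each of them by some $N_s$ with $s\to0$, and apply Lemma \ref{compact}. This produces $\psi\in\cK$ and $c_1,c_2$ with $|\log(c_1/c_2)|\ge\Delta+\varepsilon$ and $\Pi(\psi,c_i)=\Pi(\psi_i,1)$ for some $\psi_1,\psi_2\in\cK$. But then $\Pi(\psi_1,c_2/c_1)=\Pi(\psi_2,1)$, which contradicts the definition of $\Delta$.

The number $\eta$ depends only on $\cK$ and $\varepsilon$. Let $m_1$ and $m_2$ be the smallest and the largest $m$ satisfying
\[
|\log(m/\wh m)|\le\Delta+1\quad\text{and}\quad\operatorname{dist}(\wh\Pi(0,m),\cP)\le\eta .
\]
Put $\check m=\sqrt{m_1m_2}$, or $\check m=\wh m$ if there is no such $m$. Take any distribution in $\cC_F$ and a sequence of samples as in the proof of Theorem \ref{upper}. Eventually $m_0$ satisfies both constraints, so $m_1\le m_0\le m_2$ and $m_i/m_0\in[1/M,M]$. By (\ref{prof}), Lemma \ref{compact} and (\ref{modulus}), $\limsup\log(m_2/m_1)\le\Delta+\varepsilon$. Therefore the error $R$ of $\check m$ is at most $(\Delta+\varepsilon)/2$ throughout $\cC_F$. \hfill$\Box$

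\bigskip
\noindent{\bf Proof of Corollary \ref{cor}.}
Theorems \ref{upper} and \ref{lower} show that (i), (ii) and (iii) are equivalent. By dilation invariance, $\Delta(F)>0$ if and only if there are $\psi,\wt\psi\in\cK(F)$ and positive $x_0\ne\wt x_0$ with
\begin{equation}\label{shift}
\psi(x_0+v)=\wt\psi(\wt x_0+v)\quad\text{for a.e. }v>0 .
\end{equation}
The law $G$ of $\psi(E)$ is given by $-\log G(u)=\operatorname{Leb}\{x>0:\psi(x)>u\}$. Thus (\ref{shift}) implies that $\wt G=e^{x_0-\wt x_0}G$ on $(-\infty,\psi(x_0+))$. By Lemma \ref{compact}(b), $G$ does not vanish identically there. Conversely, suppose that $\wt G=\theta G$ on $(-\infty,u_0)$ and that $G(u_1)>0$ for some $u_1<u_0$. Inversion gives (\ref{shift}) with $x_0=1-\log G(u_1)$ and $\wt x_0=1-\log\wt G(u_1)$. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{gap}.}
Let $X(s)$ be $\log U(s)$ or $U(s)$, according to the choice of $\Sigma$. It is the inverse of $\Sigma$. Put $A=\sup h/\inf h$. For fixed $\xi>0$, the limit points of $X(\xi s)-X(s)$ lie within $\alpha^{-1}\log A$ of $-\alpha^{-1}\log\xi$. In both cases this gives (\ref{C}) for any $\lambda>A$.

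Let $s_k=\Sigma(x_k)\to0$. Along a subsequence, the monotone functions $\Sigma(x_k+u)/\Sigma(x_k)$ converge to $g(u)=e^{-\alpha u}H(u)$. Here $H$ is the a.e.\ limit of $h(x_k+\cdot)/h(x_k)$ and takes values in $[1/A,A]$. The inverse functions converge to the inverse $\chi$ of $g$, and $\chi(\xi)=-\alpha^{-1}\log\xi+O(1)$. Hence $\cK(F)$ consists of the increasing affine images of the functions $e^\chi$ if $\Sigma(x)=S(e^x)$, and of the functions $\chi$ if $\Sigma=S$.

Consider a pair as in (\ref{Delta}), arising from $\chi$ and $\wt\chi$, and let $w\to\infty$. In the first case this shows that the affine map relating $e^{\chi(1+cw)}$ to $e^{\wt\chi(1+w)}$ has no constant term. In the second case it shows that the map relating $\chi(1+cw)$ to $\wt\chi(1+w)$ has slope one. In either case, $\chi(1+cw)=\wt\chi(1+w)+b$ for some $b$ and a.e.\ $w>0$. Inverting, we get $g(u)-1=c\{\wt g(u-b)-1\}$ for a.e.\ $u$ below some $u_0$. The bounded function $V(u)=H(u)-ce^{\alpha b}\wt H(u-b)$ therefore satisfies
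\[
V(u)=(1-c)e^{\alpha u}\quad\text{for a.e. }u<u_0 .
\]
To obtain $c=1$, it is enough to show that $V=0$.

Under (ii), the translates of $h$ are relatively compact in the uniform norm. So $H$, $\wt H$ and $V$ are almost periodic. As $V$ tends to zero at $-\infty$, it vanishes.

Under (i), replace $g_0$ by $g_0-g_0(\cdot-1)$. This function is still non-zero, and now $(g_0*h)(x)\to0$. Dominated convergence gives $g_0*H=g_0*\wt H=0$. The function $V_1(u)=V(u)-e^\alpha V(u-1)$ is thus bounded, vanishes for $u<u_0$, and satisfies $g_0*V_1=0$. The spectrum of a bounded function annihilated by $g_0\in L^1$ lies in the zero set of the Fourier transform of $g_0$ (Rudin, 1991, Theorem 9.3). So the Fourier transform of $V_1$ vanishes on an interval. This transform is the distributional boundary value of $\int V_1(u)e^{-iuz}du$, which is holomorphic for $\operatorname{Im}z<0$ and is $O(1/|\operatorname{Im}z|)$ near the real axis. A holomorphic function with such growth whose boundary values vanish on an interval is identically zero (H\"ormander, 1990, Theorem 3.1.15). Hence $V_1=0$, that is, $V(u)=e^\alpha V(u-1)$ a.e. Since $V$ is bounded, $V=0$. \hfill$\Box$

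\bigskip
\noindent{\bf Proof of Theorem \ref{price}.}
(a) The derivative of $\log S$ with respect to $\log t$ is $-tf(t)/S(t)$. After integration and inversion, every limit point $\phi$ of $U(s\,\cdot)/U(s)$ lies between $x^{-\gamma_1}$ and $x^{-\gamma_2}$. This gives (\ref{C}), and $\cK(F)$ consists of the increasing affine images of these $\phi$. Suppose that $\phi(1+cw)=a\wt\phi(1+w)+b$ for a.e.\ $w>0$. Letting $w\to\infty$ gives $b=0$, and letting $w\to0$ gives $a=1$. Therefore
\[
\gamma_1\log(1+cw)\le\gamma_2\log(1+w)\quad\text{and}\quad\gamma_1\log(1+w)\le\gamma_2\log(1+cw).
\]
As $w\to0$, we obtain $1/\rho\le c\le\rho$. Theorem \ref{upper} completes the proof of (a).

(b) Let $\alpha=1/\gamma_2$ and $t_1=1$. We define $f(t)=0$ for $t<1$ and
\[
f(t)=\tfrac12\rho^{-j}\alpha t^{-\alpha-1},\qquad t_j\le t<t_{j+1},
\]
choosing the $t_j$ inductively. Given $t_1,\dots,t_j$, continue the $j$th formula over all of $[t_j,\infty)$. The resulting distribution has missing mass $\frac12\rho^{-j}\tau^{-\alpha}$ for $\tau\ge t_j$, and $\check m$ removes its bias. We can therefore choose $t_{j+1}\ge(j+1)t_j$ such that, at $\tau=t_{j+1}$ and for all large $n$,
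\[
\PP\Big(\big|\log\check m-\log(\tfrac12\rho^{-j}t_{j+1}^{-\alpha})\big|\le1/j\Big)\ge1/2 .
\]
The same inequality holds under the final $F$, which agrees with this distribution on $[0,t_{j+1}]$. But the final $F$ has $S(t_{j+1})\sim\frac12\rho^{-j-1}t_{j+1}^{-\alpha}$. Hence $R(\check m,F)\ge\log\rho$. Moreover, uniformly for $t\in[t_j,t_{j+1})$,
\[
\frac{S(t)}{tf(t)}=\gamma_2\big\{1-(t/t_{j+1})^\alpha(1-1/\rho+o(1))\big\},
\]
so $F\in\cE$.

(c) Let $S=1/2$ on $[0,1]$, and let the local index equal $\gamma_1$ and $\gamma_2$ alternately on the intervals $[y^{-j},y^{-j-1})$, $j\ge0$. Then $F\in\cE$, and for $x\ge0$ the function $S(e^x)$ is an exponential times a periodic function. Theorems \ref{gap} and \ref{upper} give $R(\wh m,F)=0$.

Put $z=\gamma_2^{-1}\log(1/y)$. If $\tau$ is the right end of an interval with index $\gamma_2$, then $S(y\tau)=e^zS(\tau)$ and $S(y^2\tau)=e^{z+\rho z}S(\tau)$. By (\ref{aitken}),
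\[
\frac{S(\tau)}{m_y(\tau)}=1+\frac{e^{(\rho-1)z}-1}{(1-e^{-z})^2}\ge1+(\rho-1)\frac{z}{(1-e^{-z})^2}.
\]
The last fraction is smallest at the positive root $z=1.256\ldots$ of $e^z=1+2z$, where it equals $2.455\ldots$. This proves (c).

Finally, an estimator with $R\le\kappa\Delta$ on $\cC$ removes the bias for Pareto tails, since these have $\Delta=0$. By (a) and (b), some $F\in\cE$ then satisfies $\log\rho\le R(\check m,F)\le\kappa\log\rho$. Hence $\kappa\ge1$. \hfill$\Box$

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}
\item Beirlant, J., Bladt, M. and Van Keilegom, I. (2025). Non-parametric cure models through extreme-value tail estimation. arXiv:2504.00243.
\item de Haan, L. and Resnick, S. I. (1984). Asymptotically balanced functions and stochastic compactness of sample extremes. \emph{Ann. Probab.} 12, 588--608.
\item de Haan, L. and Ridder, G. (1979). Stochastic compactness of sample extremes. \emph{Ann. Probab.} 7, 290--303.
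\item Delahaye, J.-P. (1988). \emph{Sequence Transformations}. Springer, Berlin.
\item Delahaye, J.-P. and Germain-Bonne, B. (1980). R\'esultats n\'egatifs en acc\'el\'eration de la convergence. \emph{Numer. Math.} 35, 443--457.
\item Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. \emph{Ann. Statist.} 19, 633--667.
\item Escobar-Bach, M., Maller, R., Van Keilegom, I. and Zhao, M. (2022). Estimation of the cure rate for distributions in the Gumbel maximum domain of attraction under insufficient follow-up. \emph{Biometrika} 109, 243--256.
\item Escobar-Bach, M. and Van Keilegom, I. (2019). Non-parametric cure rate estimation under insufficient follow-up by using extremes. \emph{J. R. Stat. Soc. B} 81, 861--880. arXiv:1804.01528.
\item Escobar-Bach, M. and Van Keilegom, I. (2023). Nonparametric estimation of conditional cure models for heavy-tailed distributions and under insufficient follow-up. \emph{Comput. Statist. Data Anal.} 183. arXiv:1909.08436.
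\item Fleming, T. R. and Harrington, D. P. (1991). \emph{Counting Processes and Survival Analysis}. Wiley, New York.
\item H\"ormander, L. (1990). \emph{The Analysis of Linear Partial Differential Operators I}, 2nd edn. Springer, Berlin.
\item Lorenz, E. N. (1969). Atmospheric predictability as revealed by naturally occurring analogues. \emph{J. Atmos. Sci.} 26, 636--646.
\item Maller, R. A. and Zhou, S. (1992). Estimating the proportion of immunes in a censored sample. \emph{Biometrika} 79, 731--739.
\item Rudin, W. (1991). \emph{Functional Analysis}, 2nd edn. McGraw-Hill, New York.
\end{list}

\end{document}
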